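# A Square-Root Law for Deadline-Constrained Scheduling over Fading Links in Grid Mesh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a deadline scheduler can track a changing channel in a long grid mesh. One flow crosses the grid diagonally, and its deadline equals its hop distance. The horizontal links are independent two-state Markov chains with coherence time $T_c$, each good with a fixed probability $p<1/2$. The loss on a bad link is scaled so that the delivery probability stays of constant order. Link information is fed back over at most $r$ hops.

Let $\rho=\min\{r,T_c^{3/4}\}$. For routes of at least $2\rho^{1+\eta}$ hops, with any fixed $\eta>0$, the smallest achievable gap to the static-channel optimum is shown to be $\rho^{-2/3+o(1)}$. Hence no causal scheduler, even a centralized one, has a gap below $T_c^{-1/2-o(1)}$, and no scheduler guided only by $r$-hop information has a gap below $r^{-2/3-o(1)}$. A midpoint scheme using delayed feedback attains both exponents. Up to logarithmic factors, its square-root guarantee on route quality holds in every layered network with such links.

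## 1 Introduction

A relay that forwards a deadline-constrained packet needs to know which downstream routes are good, but this knowledge ages while the packet travels. Wang and Wang [1] proposed policy gradient-based distributed scheduling (PGDS), which combines a reward fed back from the destination with an auxiliary reward computed from local information. They state an $O(1/T)$ optimality gap after $T$ slots. In their simulations, a channel is called slow if it varies over more than twice the maximum end-to-end delay. Faster variation is reported to delay convergence without preventing convergence to the optimum, because the channel statistics are unchanged.

This raises two questions about possible improvements of PGDS. Does a $1/T$ convergence rate permit a $1/T_c$ gap when the channel has coherence time $T_c$? How much of the end-to-end feedback can a better local reward replace?

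This paper answers both questions for a grid, one of the topologies evaluated in [1]. The benchmark is the optimum on a static channel with the same statistics. The results hold in the model of Section 3, which has one flow, no deadline slack and fading horizontal links. The main contributions are as follows.

- A lower bound $\rho^{-2/3-o(1)}$ is proved for all causal schedulers with feedback depth $r$, on routes polynomially longer than $\rho=\min\{r,T_c^{3/4}\}$. It holds even when the channel statistics are known and subcarriers are unlimited.
- A midpoint scheme is designed whose gap is $O(\rho^{-2/3}\ln^4\rho)$. It uses only delayed link states.
- The useful feedback depth is identified. On these routes, $T_c^{3/4}$ hops suffice for the best exponent, and no smaller power of $T_c$ does.

Section 2 discusses related work, and Section 3 formulates the problem. Section 4 decomposes it, and Section 5 presents the scheme. Section 6 states the matching bounds, and Section 7 concludes. All proofs are in the appendices.

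## 2 Related Work

Related results come from deadline scheduling, routing with imperfect information, and directed percolation.

In deadline scheduling, Singh and Kumar [2] decompose the network problem into single-packet problems, and PGDS [1] builds on this decomposition. Tsanikidis and Ghaderi [3] obtain near-optimal schedules under hard capacities. These guarantees do not quantify the loss caused by aging link information. The theorems of [1] are likewise separate from the present results, which limit their extension to changing channels.

In routing with imperfect information, Markovian link states are studied in [4], and centralized and distributed routing on a grid are compared in [5]. Worst-case bounds for path selection with lookahead appear in [6]. Fisheye routing [7] refreshes distant information less often than nearby information, and the scheme below shares that idea. I know of no earlier matching bounds in $T_c$ or $r$ for a random grid.

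In directed percolation, the static model used here is that of Seppäläinen [8] and Johansson [9], whose stationary version is described by Martin [10]. Following Chatterjee [11], Ganguly and Hammond [12] showed that optimal paths of length $m$ in a Brownian model become chaotic at noise level $m^{-1/3}$; see also [13, 14]. Bhatia [15] combines passage-time stability with near-maximum estimates at successive scales. Lemma 3 and the covering argument in Appendix D are counterparts of those techniques.

The static estimates adapt two further tools, for which no novelty is claimed. One is the moment identity of Rains [16] and Emrah, Janjigian and Seppäläinen [17]. The other is the two-slope comparison of Balázs, Busani and Seppäläinen [18], based on [19].

These percolation results concern optimal paths chosen with full information. They do not bound the loss of a scheduler that keeps replanning and can steer toward predictable regions. The new step is a change of measure that bounds this loss for every scheduler.

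## 3 Network Model and Problem Formulation

### 3.1 Network Model

The nodes are $\{0,\dots,n\}^2$, with links to the east and north. Packets travel from $(0,0)$ to $(n,n)$, one hop per slot, with deadline $\tau=2n$. Thus a packet cannot wait or be retransmitted.

Northward links never fail. Each eastward link is good (state 1) or bad (state 0). In every slot, with probability $\varepsilon=1/T_c$, its state is redrawn from $\mathrm{Ber}(p)$, where $p\in(0,1/2)$ is fixed. These chains are stationary and independent. The static case $T_c=\infty$ is allowed.

A transmission always succeeds on a good link. On a bad link it succeeds independently with probability $e^{-1/n}$.

A scheduler has **depth $r$** if its decision for a packet at $(x,y)$ depends only on:

- that packet's route so far;
- the present and past states of links whose tails have first coordinate below $x+r$;
- independent randomness.

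The scheduler knows all parameters. This class contains every rule driven by a potential computed within $r$ hops. Depth $r=\infty$ contains every causal scheduler, including those that learn from end-to-end rewards.

The lower bound imposes no resource constraints, so it remains valid when they are added. For the upper bound, release one packet every second slot. This respects half-duplex operation and puts at most one packet on each antidiagonal, so a constant number of subcarriers suffices for any fixed interference radius. As in [1], signaling is not charged.

### 3.2 Throughput Maximization Problem

Consider a packet released at time 0. It can use the eastward link leaving $(x,y)$ only at time $x+y$. Let $\omega(x,y)$ be the state of that link at that time. These variables are i.i.d. $\mathrm{Ber}(p)$.

A route is specified by the heights $0\le y_0\le\dots\le y_{n-1}\le n$ of its eastward links. The scheduler's route is defined as if all transmissions of this packet succeed. Put
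$$W=\sum_{x=0}^{n-1}\omega(x,y_x),\qquad W^*=\max_{\text{routes}}W .$$
The delivery probability is $\mathbb E e^{W/n-1}$. On a static, fully known channel, the optimum is $\mathbb E e^{W^*/n-1}$. The best achievable gap is
$$\Gamma=\mathbb E e^{W^*/n-1}-\sup_{\text{depth }r}\mathbb E e^{W/n-1}.$$
Since $0\le W\le W^*\le n$,
$$\frac1{en}\inf\mathbb E(W^*-W)\le\Gamma\le\frac1n\inf\mathbb E(W^*-W).\tag{1}$$
If a bad link instead costs one extra unit of transmit energy, then $\mathbb E(W^*-W)$ is exactly the excess energy. The results therefore also apply to that cost, with no scaling of the link parameters.

Throughout, $\mu=2\sqrt{p(1-p)}<1$. The positive constants $C,c$ depend only on $p$ unless indicated, and may change between lines.

## 4 Problem Decomposition

The time-varying problem is first bounded by a static one. Let $\tilde\omega$ be obtained from $\omega$ by redrawing each entry independently with probability $t$. A **map-aided scheduler** with lookahead $\ell$ knows all of $\tilde\omega$, and chooses $y_x$ after seeing the columns of $\omega$ numbered below $x+\ell$. Let $J(\ell,t)$ be its largest possible $\mathbb EW$.

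**Lemma 1.** Every depth-$r$ scheduler has $\mathbb EW\le J(\ell,t)$ if either $\ell\ge r$ or $t\le1-(1-\varepsilon)^\ell$.

Extend $(\omega,\tilde\omega)$ independently to all integer heights, and define
$$G(x,a;x',a')=\max_{a\le z_x\le\dots\le z_{x'-1}\le a'}\ \sum_{i=x}^{x'-1}\omega(i,z_i),$$
with value $-\infty$ if $a>a'$. Define $\tilde G$ from $\tilde\omega$ in the same way. Then $W^*=G(0,0;n,n)$.

**Lemma 2.** There are $u_0,j_0>0$ with $u_0+j_0=\mu$ such that the following hold. In (b)–(d), $m$ is sufficiently large, $w=m^{2/3}$ and $\lambda=\ln^2m$.

(a) $\mathbb EW^*\le\mu n$, and $\mathbb Ee^{\theta W^*}\le2e^{\theta\mu n+C\theta^3n}$ for $0<\theta\le c$.

(b) $\mathbb EG(0,0;m,m)\ge\mu m-Cm^{1/3}\ln^4m$.

(c) For $1\le m'\le m$ and $k\in\mathbb Z$, let $\xi$ be the maximum of
$$G(0,a;m',a')-u_0m'-j_0(a'-a)$$
over $0\le a<w$ and $kw\le a'-m'<(k+1)w$. Then $\mathbb Ee^{2\xi/m^{1/3}}\le Ce^{-4|k|}$.

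(d) From columns $0,\dots,m-1$ and independent randomness, one can construct sequences $X^-,X^+$ with these properties:

- Each is i.i.d. geometric, and their means $j^-\le j^+$ are within $C\lambda m^{-1/3}$ of $j_0$.
- For every $z$, $(X^+_y)_{y\le z}$ is independent of $(X^-_y)_{y>z}$.
- With probability at least $1-m^{-3}$, for all $|a|\le\lambda w$ and $|y-m|\le\lambda w$,
$$X^-_y\le G(0,a;m,y)-G(0,a;m,y-1)\le X^+_y .$$

The next lemma controls the effect of stale information in any topology.

**Lemma 3.** Let $G$ be the largest number of good links in a member of a fixed family of sets, each containing at most $m$ independent two-state links. Let $\tilde G$ be its value after each link is redrawn with probability $t>0$. For $K\ge6tm$ and $h>0$,
$$\mathbb P(|G-\tilde G|\ge h)\le2(m+1)e^{-h^2/(4K)}+2^{1-K}.$$

## 5 Midpoint Scheme with Delayed Feedback

The scheme is defined for any layered network. Links lead from one layer to the next, the source is in layer 0, and the destination is in layer $L$. Some links fade as in Section 3.1, and the others are stable. As before, $W$ counts the fading links that are good when used, and $W^*$ is its maximum over routes.

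**Algorithm 1: Route$(u,v)$.** The packet is at $u$ at time $s$, and $v$ is $m$ hops away.

1. Find a best route from $u$ to $v$ for the link states at time $s-m$.
2. If $\varepsilon m^2\le\ln N$, where $N$ is the number of nodes, follow this route.
3. Otherwise, let $z$ be its node after $\lfloor m/2\rfloor$ hops. Run Route$(u,z)$ and then Route$(z,v)$.

All information in step 1 can reach $u$ in time by traveling one hop per slot. The packet carries a stack of pending waypoints and the short route it is currently following.

**Theorem 1.** In every such layered network with $N\ge3$ nodes, Algorithm 1 satisfies
$$\mathbb E(W^*-W)\le CL\ln(2L)\sqrt{\frac{\ln N}{T_c}},$$
where $C$ is an absolute constant.

On the grid, the diagonal is covered by consecutive squares with sides between $\rho/8$ and $\rho/2$. Algorithm 1 is run from corner to corner in each square, treated as a separate network. The resulting scheduler has depth at most $r$.

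## 6 Optimality

### 6.1 Lower and Upper Bounds

Both theorems concern the model of Section 3, with $\rho=\min\{r,T_c^{3/4}\}$.

**Theorem 2.** For every $\eta>0$ there is $\rho_0(p,\eta)$ such that, if $\rho\ge\rho_0$ and $n\ge\rho^{1+\eta}$, then
$$\Gamma\ge\rho^{-2/3-\eta}.$$

**Theorem 3.** If $\rho$ is sufficiently large and $n\ge\rho$, the scheme of Section 5 achieves a gap of at most $C\rho^{-2/3}\ln^4\rho$.

The proof of Theorem 2 has two parts. First, for a scheduler with a very small gap, the stale map confines most links of the route to short lists known in advance. Second, the links on these lists are made slightly more likely to be good. This perturbation has little relative entropy, so it barely raises the offline optimum. It raises the scheduler's reward by much more, which is possible only if the scheduler had a gap to begin with.

### 6.2 Consequences for Reward Design

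Fix $\eta>0$.

**Channel variation.** If $r=\infty$ and $n\ge T_c^{3/4+\eta}$, then $\Gamma=T_c^{-1/2+o(1)}$. A gap of order $1/T_c$ is therefore impossible, whatever the learning rule. In particular, if $T_c$ is any fixed multiple of the deadline, such as the factor two used in [1], then $\Gamma=\tau^{-1/2+o(1)}$.

**Local rewards.** If $T_c=\infty$ and $n\ge r^{1+\eta}$, then $\Gamma=r^{-2/3+o(1)}$. This is the best gap obtainable when end-to-end feedback is replaced by $r$-hop information.

**Feedback depth.** If $n\ge T_c^{3/4+\eta}$, delayed feedback over $T_c^{3/4}$ hops achieves the same exponent as instantaneous knowledge of the whole network. Depth $T_c^a$ with $0<a<3/4$ gives the larger gap $T_c^{-2a/3+o(1)}$.

## 7 Conclusion

For a diagonal flow without deadline slack on a long grid with fading horizontal links, the optimal gap has exponent $1/2$ in the coherence time and $2/3$ in the feedback depth. The midpoint guarantee holds for all layered networks. The lower bound uses the solvable structure of this grid, and it is not proved here for general fading laws or deadlines with slack. The subpolynomial factor between the two bounds also remains open.

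## References

[1] Xin Wang and Xudong Wang. Distributed scheduling for throughput maximization under deadline constraint in wireless mesh networks. arXiv:2407.10407, 2024.

[2] R. Singh and P. R. Kumar. Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links. *IEEE Trans. Automat. Control* 64, 2019.

[3] C. Tsanikidis and J. Ghaderi. Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints. arXiv:2310.19077, 2023.

[4] H. Psaraftis and J. Tsitsiklis. Dynamic shortest paths in acyclic networks with Markovian arc costs. *Oper. Res.* 41, 1993.

[5] Centralized versus distributed routing for large-scale satellite networks. arXiv:2501.13744, 2025.

[6] V. Garg and T. Pichkhadze. Online Markov decoding: Lower bounds and near-optimal approximation algorithms. arXiv:1810.07301, 2018.

[7] G. Pei, M. Gerla and T.-W. Chen. Fisheye state routing: A routing scheme for ad hoc wireless networks. *IEEE ICC*, 2000.

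[8] T. Seppäläinen. Exact limiting shape for a simplified model of first-passage percolation on the plane. *Ann. Probab.* 26, 1998.

[9] K. Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. *Ann. of Math.* 153, 2001.

[10] J. Martin. Batch queues, reversibility and first-passage percolation. *Queueing Systems* 62, 2009.

[11] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[12] S. Ganguly and A. Hammond. Stability and chaos in dynamical last passage percolation. arXiv:2010.05837, 2020.

[13] D. Ahlberg, M. Deijfen and M. Sfragara. From stability to chaos in last-passage percolation. arXiv:2302.11379, 2023.

[14] D. Ahlberg, M. Hillairet and E. Toropova. Noise sensitivity in last-passage percolation. arXiv:2601.05361, 2026.

[15] M. Bhatia. Geodesic traces in dynamical Brownian last passage percolation. arXiv:2609.35103, 2026.

[16] E. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082, 2000.

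[17] E. Emrah, C. Janjigian and T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

[18] M. Balázs, O. Busani and T. Seppäläinen. Non-existence of bi-infinite geodesics in the exponential corner growth model. arXiv:1909.06883, 2019.

[19] W.-T. Fan and T. Seppäläinen. Joint distribution of Busemann functions in the exactly solvable corner growth model. *Probab. Math. Phys.* 1, 2020.

[20] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

## A Proofs of Lemmas 1 and 3

**Lemma 1.** Suppose $\ell\ge r$. When a column is revealed, the map-aided scheduler samples the state histories of its links conditionally on $\omega$. It can then simulate the given scheduler.

Now suppose $t=1-(1-\varepsilon)^\ell$. It suffices to simulate an optimal scheduler of infinite depth. By backward induction, this scheduler can be chosen to use only its position and the current states of links that are still reachable.

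Identify $\tilde\omega(x',y')$ with the state of that link at time $x'+y'-\ell$, and sample the earlier history conditionally on this value. When $\omega(x',y')$ is revealed, sample the remaining history conditionally on both values. The Markov property gives the correct joint law.

At node $(x,y)$, every reachable link in an unrevealed column satisfies $x+y\le x'+y'-\ell$. Its current state has therefore already been sampled. Finally, a map with smaller $t$ can be degraded by further redrawing. ∎

**Lemma 3.** Talagrand's inequality [20] states that, on a product probability space,
$$\mathbb P(\mathcal A)\,\mathbb P(d(\cdot,\mathcal A)\ge s)\le e^{-s^2/4},\qquad d(\omega,\mathcal A)=\sup_{\|\alpha\|_2\le1}\ \inf_{\omega'\in\mathcal A}\sum_{e:\,\omega_e\ne\omega'_e}\alpha_e .$$

Let $R$ be the set of redrawn links. Let $\gamma$ be an optimal set for the original states, chosen by a fixed rule. Since $R$ is independent of $\gamma$, Chernoff's bound shows that $\mathcal E=\{|\gamma\cap R|\le K\}$ fails with probability at most $2^{-K}$.

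Condition on $R$ and on the states outside $R$. The two configurations on $R$ are then independent and identically distributed. On $\{G\ge a+h\}\cap\mathcal E$, reducing the value to at most $a$ requires changing at least $h$ links of $\gamma\cap R$. Thus the distance to $\{G\le a\}$ is at least $h/\sqrt K$, and
$$\mathbb P(\tilde G=a,\ G\ge a+h,\ \mathcal E)\le e^{-h^2/(4K)} .$$
Sum over $a=0,\dots,m$ and use the symmetry of $(G,\tilde G)$. ∎

## B Proof of Lemma 2

### B.1 Stationary profiles

Let $\mathrm{Geo}(s)$ have mass $(1-s)s^k$ at each integer $k\ge0$. For $\varphi>\ln\frac p{1-p}$, put
$$u(\varphi)=\frac{e^\varphi}{1+e^\varphi},\qquad s(\varphi)=\frac{pe^{-\varphi}}{1-p},\qquad j(\varphi)=\frac{s}{1-s}.$$
Then $j'=-j(1+j)<0$, and
$$\psi:=u+j=(u-p)+\frac{p(1-p)}{u-p}.$$
This function has a nondegenerate minimum $\mu$ at the point $\varphi_0$ where $u=p+\sqrt{p(1-p)}<1$. Set $u_0=u(\varphi_0)$ and $j_0=j(\varphi_0)$.

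A column $\omega$ acts on a nondecreasing function $F:\mathbb Z\to\mathbb Z$ by
$$\Phi_\omega F(y)=\max_{a\le y}\,[F(a)+\omega_a].$$
Write $g_y=F(y)-F(y-1)$, let $g'_y$ be the corresponding increments of $\Phi_\omega F$, and let $I_y=\Phi_\omega F(y)-F(y)\in\{0,1\}$. Then
$$I_y=\max(\omega_y,I_{y-1}-g_y),\qquad g'_y=g_y+I_y-I_{y-1}.\tag{2}$$

Define
$$\mathcal R(i,g,\omega)=\begin{cases}(i,g,\omega),&(i,g)=(1,0),\\(\omega,\ g+\omega-i,\ i),&\text{otherwise.}\end{cases}$$
This is an involution, and $\mathcal R(I_{y-1},g_y,\omega_y)=(I_y,g'_y,\omega'_y)$, which defines $\omega'_y$. It preserves $i+\omega$ and $g+\omega$. It therefore preserves the law $\mathrm{Ber}(u)\otimes\mathrm{Geo}(s)\otimes\mathrm{Ber}(p)$, whose mass is proportional to $e^{\varphi(i+\omega)}s^{g+\omega}$.

Let $g$ be i.i.d. $\mathrm{Geo}(s)$ and independent of $\omega$. Then $I$ is a stationary irreducible Markov chain, so its marginal is $\mathrm{Ber}(u)$. Applying $\mathcal R$ at successive heights shows that $I_y$ and all $g'_k,\omega'_k$ with $k\le y$ are independent, with the same three laws.

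Start from such an $F_0$ and apply columns $0,1,\dots$ in turn. This gives
$$F_m(y)=\max_{a\le y}\,[F_0(a)+G(0,a;m,y)].\tag{3}$$
Every $F_m$ has i.i.d. $\mathrm{Geo}(s)$ increments. By induction over columns, the differences $F_{x+1}(a)-F_x(a)$ at a fixed height $a$ are i.i.d. $\mathrm{Ber}(u)$. They depend only on increments and links at heights at most $a$.

### B.2 A moment identity

Fix a height $a$ and an integer $d\ge1$, and let $M=F_m(a+d)-F_0(a)$. Then $M=\max(M^{\rm bot},M^{\rm left})$, where the two terms restrict the starting height in (3) to be at most $a$ and greater than $a$, respectively. Besides the links above height $a$, the first term depends only on the bottom differences at height $a$. The second depends only on those links and the increments of $F_0$ above $a$. Both are increasing in these inputs.

Let $M_{\alpha,\beta}$ be the value obtained with independent $\mathrm{Ber}(u(\alpha))$ bottom inputs and $\mathrm{Geo}(s(\beta))$ left inputs. Couple all parameters monotonically, so that $M^{\rm bot}$ increases with $\alpha$ and $M^{\rm left}$ decreases with $\beta$. With $f=mu+dj$,
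$$\mathbb E e^{(\beta-\alpha)M_{\alpha,\beta}}=\exp\int_\alpha^\beta f.\tag{4}$$

To prove (4), write $M$ as the sum of the bottom inputs and the $d$ increments on the right side. Changing the bottom parameter from $\alpha$ to $\beta$ cancels the first sum and contributes the factor $\big(\frac{1+e^\beta}{1+e^\alpha}\big)^m$. The right increments are now i.i.d. $\mathrm{Geo}(s(\beta))$ and contribute $\big(\frac{1-s(\beta)}{1-s(\alpha)}\big)^d$. The product is the right side of (4).

In the stationary model with parameter $\varphi$, we have $M^{\rm bot}\le M_{\varphi,\varphi+\theta}$ and $M^{\rm left}\le M_{\varphi-\theta,\varphi}$. Hence, for small $\theta>0$,
$$\mathbb Ee^{\theta M}\le2\exp\Big(\theta\max_{[\varphi-\theta,\varphi+\theta]}f\Big).\tag{5}$$

If $M^{\rm bot}\ge M^{\rm left}$, then $M_{\varphi+2\theta,\varphi+4\theta}=M_{\varphi+2\theta,\varphi}$. The probability of this event is therefore at most
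$$\mathbb E\exp\big(\theta M_{\varphi+2\theta,\varphi+4\theta}-\theta M_{\varphi+2\theta,\varphi}\big).$$
Likewise, $M^{\rm left}\ge M^{\rm bot}$ implies $M_{\varphi-4\theta,\varphi-2\theta}=M_{\varphi,\varphi-2\theta}$. Cauchy–Schwarz and (4) give
$$\mathbb P(M^{\rm bot}\ge M^{\rm left})\le e^{2\theta^2\max f'},\qquad \mathbb P(M^{\rm left}\ge M^{\rm bot})\le e^{-2\theta^2\min f'},\tag{6}$$
with extrema taken over $[\varphi-4\theta,\varphi+4\theta]$.

### B.3 Parts (a) and (c)

For (a), take $\varphi=\varphi_0$, $a=0$ and $m=d=n$. Then $W^*\le M$ and $\mathbb EM=\mu n$. Apply (5).

For the rest of this appendix, put $\theta=m^{-1/3}$.

For (c), choose $\varphi$ with $j(\varphi)=j_0-B\theta\operatorname{sgn}k$, where $B$ is a constant. By (3), $G(0,a;m',a')\le F_{m'}(a')-F_0(a)$. Therefore
$$\xi\le[F_{m'}(m')-F_0(0)-\mu m']+Z_1+Z_2-B(|k|-1)/\theta,$$
where $Z_1,Z_2$ are maxima of centered geometric walks, or their negatives, over at most $(|k|+1)w$ steps. The last term bounds $(j(\varphi)-j_0)(a'-m'-a)$.

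By (5), the bracketed term has exponential moment at most $C_B$ at parameter $6\theta$. By Doob's $L^2$ inequality, $\mathbb Ee^{6\theta Z_i}\le4e^{C(|k|+1)}$, where $C$ is independent of $B$ once $m$ is large. Hölder's inequality and a sufficiently large $B$ prove (c).

### B.4 Part (d)

Put $\varphi^\pm=\varphi_0\mp C_0\lambda\theta$ and $s^\pm=s(\varphi^\pm)$. Let $F^\pm$ be stationary profiles with these parameters, driven by the same columns. Let $X^\pm$ be the increments of $F^\pm_m$.

*Comparison.* We have $f'=m\psi'+(d-m)j'$. For large $C_0$ and $|d-m|\le3\lambda w$, this is at most $-\lambda w$ within $4\theta$ of $\varphi^+$, and at least $\lambda w$ within $4\theta$ of $\varphi^-$.

Apply (6) with $a=\pm\lceil\lambda w\rceil$ and a union bound over $|y-m|\le\lambda w+1$. Except with probability $Cme^{-2\lambda}\le m^{-3}$, all maximizers in (3) are at least $\lambda w$ for $F^+_m(y)$ and at most $-\lambda w$ for $F^-_m(y)$.

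Taking pointwise minima and maxima of two routes shows that $G(0,a;m,y)-G(0,a;m,y-1)$ is nondecreasing in $a\le y-1$. At a maximizer for $F_m^+(y-1)$, this difference is at most $X_y^+$. At a maximizer for $F^-_m(y)$, it is at least $X^-_y$. This proves the comparison.

*Coupling.* Write $g[a,y]=g_a+\dots+g_y$ and
$$\Psi_g\Lambda(y)=\max_{a\le y}\,[\Lambda(a)+g[a,y]].$$
Let $g$ be the increments of $F_0^-$. Let $\Lambda$ be an independent profile with i.i.d. $\mathrm{Geo}(s^+)$ increments $e_y$, and set $F_0^+=\Psi_g\Lambda$. This is finite because $s^+>s^-$.

With $q_y=F_0^+(y)-\Lambda(y)$,
$$q_y=(q_{y-1}-e_y)^++g_y,\qquad F_0^+(y)-F_0^+(y-1)=(e_y-q_{y-1})^++g_y .$$
For independent $\mathrm{Geo}(s^-/s^+)$ and $\mathrm{Geo}(s^+)$ variables, the minimum is $\mathrm{Geo}(s^-)$ and is independent of the difference. The displayed update therefore preserves their joint law. As in B.1, the increments of $F_0^+$ are i.i.d. $\mathrm{Geo}(s^+)$, as required.

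We next show that
$$\Phi_\omega\Psi_g\Lambda=\Psi_{g'}\Phi_{\omega'}\Lambda.\tag{7}$$
Since $\Lambda$ is nondecreasing, it suffices to prove, for $a\le y$,
$$\max_{a\le z\le y}(g[a,z]+\omega_z)=\max_{a\le z\le y}(\omega'_z+g'[z,y]).$$
Iterating (2) shows that the left side is $g[a,y]+I_y-\chi$. Here $\chi$ is the indicator that all triples $(I_{z-1},g_z,\omega_z)$ with $z\in[a,y]$ equal $(1,0,0)$.

Since $\mathcal R$ is an involution, $I_{z-1}=\max(\omega'_z,I_z-g'_z)$. Since it fixes $(1,0,0)$, the same calculation gives $g'[a,y]+I_{a-1}-\chi$ for the right side. The two expressions agree by (2).

The sequences $g'$ and $\omega'$ are independent, so (7) can be iterated over the columns. It yields $F_m^+=\Psi_{X^-}\Lambda_m$, with $\Lambda_m$ independent of $X^-$. Thus $(X_y^+)_{y\le z}$ is a function of $\Lambda_m$ and $(X_y^-)_{y\le z}$, which proves the independence claim.

### B.5 Part (b)

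Rotate the stationary model at $\varphi_0$ by $180^\circ$. This gives a variable
$$M'=\max_y\,[G(0,0;m,y)-Y(y)],$$
where $Y(m)=0$ and $Y$ has i.i.d. geometric increments of mean $j_0$. Moreover, $\mathbb EM'=\mu m$ and $\mathbb EM'^2\le Cm^2$.

By (6) with $d=m\pm\lfloor\lambda w\rfloor$, all maximizers lie within $\lambda w$ of $m$, except with probability $2e^{-c\lambda}$. In this window, bound $G(0,0;m,y)-G(0,0;m,m)$ using $X^+$ above $m$ and $X^-$ below $m$.

By Bernstein's inequality, the centered partial sums of $X^\pm$ and of the increments of $Y$ in this window are at most $\lambda\sqrt{\lambda w}$ in absolute value, except with superpolynomially small probability. Hence, outside an event of probability at most $2m^{-3}$,
$$M'-G(0,0;m,m)\le C\lambda\theta\cdot\lambda w+2\lambda\sqrt{\lambda w}\le C\lambda^2m^{1/3}.$$
The exceptional event contributes $o(1)$ to the mean, by Cauchy–Schwarz. ∎

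## C Proofs of Theorems 1 and 3

**Theorem 1.** Call the value found in step 1 the *planned value* of a call. The first planned value has mean $\mathbb EW^*$. The lengths and starting times of all calls are deterministic.

Consider a call of length $m$, starting at time $s$, that splits. Its planned value is the sum of the optimal values of its two halves at time $s-m$. Its two children use states at times in $[s-m,s]$.

Apply Lemma 3 with $t\le\varepsilon m$, $K=6\varepsilon m^2+10\ln N$ and $h=\sqrt{20K\ln N}$. (If the two times coincide, the values agree.) Take a union bound over the at most $N^2$ pairs of endpoints, and use the bound $m<N$ on the exceptional event. Since $\varepsilon m^2>\ln N$, the parent's planned value exceeds the sum of its children's by at most $Cm\sqrt{\varepsilon\ln N}$ in expectation.

Now consider a call that does not split. Observation times are nondecreasing down the recursion, so its route depends only on states up to time $s-m$. Each of its links is used within $2m$ slots of that time. Its expected realized value is therefore at least its expected planned value minus $2\varepsilon m^2$, and $2\varepsilon m^2\le2m\sqrt{\varepsilon\ln N}$.

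At each recursion depth the lengths sum to at most $L$, and there are $O(\ln(2L))$ depths. Summing proves the theorem. ∎

**Theorem 3.** Each square has $L\le\rho$ and $N\le\rho^2$, and $\sqrt\varepsilon\le\rho^{-2/3}$. By Theorem 1 and Lemma 2(b), a square of side $m$ contributes at least $\mu m-C\rho^{1/3}\ln^4\rho$ in expectation. There are at most $8n/\rho$ squares. Now use $\mathbb EW^*\le\mu n$ and (1). ∎

## D Proof of Theorem 2

Fix an integer $D\ge2$. For a large integer $b$, set
$$\ell=b^{3D},\qquad t=b^{-D-3},\qquad\delta=b^{-2D-15},\qquad\kappa=\frac{1-\mu}4 .$$
We prove that
$$J(\ell,t)\le\mu n-\kappa\delta n\qquad\text{whenever }n\ge b^{3D+24}.\tag{8}$$
All $o(1)$ terms refer to $b\to\infty$ and are uniform in such $n$.

### D.1 Few heights are nearly optimal on the map

For $1\le i\le D$, the **scale-$i$ cell** of index $k$ in column $x$ is
$$\{y:\lfloor(y-x)/b^{2i}\rfloor=k\}.$$
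For $i\ge2$, write $m=b^{3i}$, $w=b^{2i}$ and $h=b^{i-1}$. Each scale-$i$ cell consists of $b^2$ subcells of scale $i-1$, each of size $h^2$.

Fix an integer $A$, to be chosen in D.4. Let $K$ be a scale-$i$ cell in column $x$, with $m\le x\le n-m$.

- An **entry** is a point $v^-=(x-m,a)$ with $\operatorname{dist}(a+m,K)\le Aw$.
- An **exit** is a point $v^+=(x+m,a')$ with $\operatorname{dist}(a'-m,K)\le Aw$.
- A height $z\in K$ is a **candidate** if, for some entry and exit,
$$\tilde G(v^-;x,z)+\tilde G(x,z;v^+)\ge\tilde G(v^-;v^+)-4h.\tag{9}$$
- $K$ is **regular** if at most $\ln^7b$ of its subcells contain a candidate.
- $K$ is **tame** if it is regular and $|G-\tilde G|\le h$ for all three terms in (9), for every entry, exit and $z\in K$.

Candidates and regularity depend only on the map. Tameness depends only on columns in $[x-m,x+m)$.

**Lemma 4.** For fixed $A$ and $D$, each cell is tame with probability $1-o(1)$.

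*Proof.* We first record a random-walk bound. Let $S_k$ be an integer-valued walk whose steps have mean $-\gamma\le0$, variance at most $C$, and probability at least $c$ of being negative. Then, for $a\ge0$,
$$\mathbb P\Big(\max_{k\le w}S_k\le a\Big)\le C(a+1)(w^{-1/2}+\gamma).\tag{10}$$

Indeed, let $\sigma$ be the first time the walk is positive. By time reversal, $\mathbb E\min(\sigma,w)$ is the expected number of times $k<w$ at which the walk equals its running minimum. After each such time, the minimum drops with probability at least $c$. Therefore
$$\mathbb E\min(\sigma,w)\le C\,\mathbb E\big[-\min_{k\le w}S_k\big]\le C(\sqrt w+\gamma w).$$
On the event in (10), the first $\lfloor a\rfloor+1$ strict ascending ladder intervals have total length greater than $w$. Truncating each at $w$ and applying Markov's inequality gives (10).

Apply Lemma 2(d) to the map on the left of column $x$, and its $180^\circ$ rotation to the map on the right. This gives independent families $X^\pm$ and $Y^\pm$, where $(Y^+_y)_{y>z}$ is independent of $(Y_y^-)_{y\le z}$. Put
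$$U_y=X_y^--Y_y^+,\qquad U'_y=Y_y^--X_y^+.$$
For each $z$, the sequences $(U_y)_{y>z}$ and $(U'_y)_{y\le z}$ are independent. Each satisfies the assumptions of (10) with $\gamma\le C\lambda/\sqrt w$, where $\lambda=\ln^2m$.

Let $v(y)$ be the left side of (9) at height $y$. For large $b$ we have $\lambda\ge A+2$. Thus, with probability $1-o(1)$, for all entries, all exits and all $y$ within $w$ of $K$,
$$v(y)-v(y-1)\ge U_y,\qquad v(y-1)-v(y)\ge U'_y.$$
By Bernstein's inequality and a union bound, with probability $1-o(1)$ every sum of at most $h^2$ consecutive terms of $U$ or $U'$ in this range is at least $-h\ln b$.

Suppose both events hold and a subcell $[z_1,z_2]$ contains a candidate $z$. For the corresponding entry and exit, $v(y)\le v(z)+4h$ for all $y$. Hence the walk $U$ run upward from $z_2$ and the walk $U'$ run downward from $z_1$ both stay at or below $(4+\ln b)h$ for $w$ steps.

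By independence and (10), these two walk conditions have joint probability at most $C_D\ln^6b/b^2$. The expected number of subcells satisfying them is at most $C_D\ln^6b$. Markov's inequality shows that $K$ is regular with probability $1-o(1)$.

Finally, $tm\le h^2/b$ and $h\ge b$. Apply Lemma 3 to routes of at most $2m$ fading links, with its parameter $K$ equal to $12h^2/b$. Each required inequality $|G-\tilde G|\le h$ fails with probability at most $Cme^{-b/48}$. There are only polynomially many such inequalities. ∎

### D.2 A perturbed channel

Fix an optimal deterministic map-aided scheduler, obtained by backward induction, and write $J=J(\ell,t)$. Let $\mathcal F_x$ be generated by $\tilde\omega$ and the columns of $\omega$ numbered below $x$. It determines $y_0,\dots,y_{x-\ell}$.

For $\ell<x<n-\ell$, construct a list $S_x$ of heights in column $x$:

1. Start with the scale-$D$ cells that meet the interval of radius $Ab^{2D}$ around $y_{x-\ell}+\ell$.
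2. For $i=D,\dots,2$, discard the irregular cells and replace each remaining cell by those of its subcells that contain a candidate.
3. Let $S_x$ be the union of the remaining scale-1 cells.

For other $x$, let $S_x$ be empty. Then $S_x$ is $\mathcal F_x$-measurable and, for large $b$,
$$|S_x|\le(2A+1)(\ln b)^{7D}b^2\le b^3.$$

Define a new law $\mathbb Q$ as follows. Draw $\tilde\omega$ as before, and generate the columns of $\omega$ in order. Draw column $x$ from its original conditional law, and then set each entry in $S_x$ to 1 independently with probability $\delta$. The same scheduler is run on these modified columns, and later lists are computed from its resulting decisions.

Given $\tilde\omega$, an original entry is $\mathrm{Ber}(a)$ with $pt\le a<1$. The $\chi^2$ divergence of $\mathrm{Ber}(a+\delta(1-a))$ from this law is at most $\delta^2/(pt)$. Each column therefore has conditional relative entropy at most
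$$b^3\delta^2/(pt)=b^{-3D-24}/p.$$
By the chain rule, $H:=\mathrm{KL}(\mathbb Q\|\mathbb P)\le nb^{-3D-24}/p$.

We use the entropy inequality
$$\mathbb E_{\mathbb Q}Z\le H+\ln\mathbb E_{\mathbb P}e^Z.\tag{11}$$
Take $Z=b^{-D-8}W^*$. Lemma 2(a) and $n\ge b^{3D+24}$ give
$$\mathbb E_{\mathbb Q}W\le\mathbb E_{\mathbb Q}W^*\le\mu n+C\delta n/b.\tag{12}$$

### D.3 The scheduler gains from the perturbation

Let $V_x=\mathbb E_{\mathbb P}[W\mid\mathcal F_x]$ and
$$E_x=\{y_x\in S_x,\ \omega(x,y_x)=0\}.$$

Given $\mathcal F_x$ and column $x$, the value $V_{x+1}$ is the maximum expected reward under $\mathbb P$ over all rules for the decisions not yet determined by $\mathcal F_x$. These decisions include $y_x$. Under $\mathbb P$, the conditional law of the later columns does not depend on column $x$.

When entries of column $x$ are raised, the rule that was optimal for the unraised column remains available. It earns one extra unit whenever it uses an entry changed from 0 to 1. Therefore
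$$\mathbb E_{\mathbb Q}[V_{x+1}\mid\mathcal F_x]\ge V_x+\delta\,\mathbb P(E_x\mid\mathcal F_x).$$
Since $V_n=W$ and $\mathbb E_{\mathbb Q}V_0=J$, it follows that
$$\mathbb E_{\mathbb Q}W\ge J.\tag{13}$$

Given $\mathcal F_x$, the event $E_x$ depends on at most $\ell$ further columns. Their conditional relative entropy is at most $b^{-24}/p$. By Pinsker's inequality, the conditional probabilities of $E_x$ under $\mathbb P$ and $\mathbb Q$ differ by at most $Cb^{-12}$. Thus
$$\mathbb E_{\mathbb Q}W\ge J+\delta\sum_x\mathbb Q(E_x)-o(\delta n).\tag{14}$$

### D.4 A nearly optimal route stays in the lists

Suppose (8) fails. By (12) and (13), for large $b$,
$$\mathbb E_{\mathbb Q}W\ge\mu n-\delta n,\qquad\mathbb E_{\mathbb Q}(W^*-W)\le2\delta n.\tag{15}$$

Fix a scale $i\ge2$ and an offset $o\in\{0,\dots,2m-1\}$. Cut $[0,n]$ at the interior columns congruent to $o$ modulo $m$. This produces at most $3n/m$ blocks, each of length at most $m$. Call $x$ a **center** if $x\equiv o\pmod{2m}$ and $\ell<x<n-\ell$.

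Consider any deterministic sequence of scale-$i$ cells at the block boundaries, starting with index 0. For block $q$, let $\Delta_q$ be the change of index and let $\xi_q$ be the corresponding variable of Lemma 2(c). Let $B$ count the centers whose cells are not tame. Put
$$Z=\sum_q\big(\xi_q/b^i+|\Delta_q|\big)+AB .$$

Under $\mathbb P$, the $\xi_q$ are independent. The tameness events at different centers are also independent of each other. By Lemma 4, each fails with probability at most $e^{-2A}$ for large $b$. Cauchy–Schwarz and Lemma 2(c) give
$$\mathbb E_{\mathbb P}e^Z\le\prod_qCe^{-|\Delta_q|},$$
where $C$ does not depend on $A$ or $D$. Summing over all sequences gives $\mathbb E_{\mathbb P}e^{\max Z}\le e^{Cn/m}$. Since $H\le n/(pm)$, (11) yields $\mathbb E_{\mathbb Q}\max Z\le Cn/m$.

Apply this to the cells containing $(0,0)$, the route points $(x,y_x)$ at the cuts, and $(n,n)$. For this sequence, $\sum_q\xi_q\ge W-\mu n$. By (15) and $\delta/b^i\le1/m$,
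$$\mathbb E_{\mathbb Q}\Big[\sum_q|\Delta_q|+AB\Big]\le C_1n/m,$$
where $C_1$ depends only on $p$.

Each block adjoins at most one center. Summing over the $2m$ offsets, the expected number of columns $x\in(\ell,n-\ell)$ whose cell is not tame, or which adjoin a block with $|\Delta_q|\ge A$, is at most $2C_1n/A$.

Next, define the deficit at a center by
$$d_x=G(x-m,y_{x-m};x+m,y_{x+m})-\sum_{x'=x-m}^{x+m-1}\omega(x',y_{x'})\ge0.$$
For a fixed offset, these segments can all be replaced by optimal ones simultaneously. Thus $\sum_xd_x\le W^*-W$. By (15), the expected number of columns with $d_x>h$, summed over all offsets, is at most $4m\delta n/h\le4nb^{-14}$.

Suppose $x\in(\ell,n-\ell)$ has none of these three defects at any scale. Then, at each scale:

- $(x-m,y_{x-m})$ is an entry and $(x+m,y_{x+m})$ is an exit for the cell of $y_x$;
- that cell is tame;
- the bound $d_x\le h$ and the three tameness inequalities imply (9) for $z=y_x$.

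The entry condition at scale $D$ comes from $|y_x-y_{x-\ell}-\ell|<Ab^{2D}$, so $y_x$ lies in a starting cell of the construction of $S_x$. It also survives every refinement. Hence $y_x\in S_x$.

Choose $A=\lceil4DC_1/\kappa\rceil$. For large $b$,
$$\sum_x\mathbb Q(y_x\notin S_x)\le2DC_1n/A+4Dnb^{-14}+2\ell+2\le\kappa n.$$
Together with (12), this gives
$$\sum_x\mathbb Q(E_x)\ge n-\mathbb E_{\mathbb Q}W-\kappa n\ge(3\kappa-o(1))n.$$
Now (12) and (14) imply $J\le\mu n-(3\kappa-o(1))\delta n$. This contradicts the failure of (8), so (8) holds.

### D.5 Choice of parameters

Given $\eta$, take $D\ge\max\{2,9/\eta\}$ and $b=\lceil\rho^{1/(3D)}\rceil$.

If $\rho=r$, then $\ell\ge r$. Otherwise $\varepsilon=\rho^{-4/3}\ge b^{-4D}$, so
$$1-(1-\varepsilon)^\ell\ge1-e^{-b^{-D}}\ge t .$$
Lemma 1 applies in both cases.

For large $\rho$, we have $n\ge\rho^{1+\eta}\ge b^{3D+24}$, and consequently $n^{-2/3}\ln^4n=o(\delta)$. By (8) and Lemma 2(b), every depth-$r$ scheduler satisfies
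$$\mathbb E(W^*-W)\ge\kappa\delta n-Cn^{1/3}\ln^4n\ge\kappa\delta n/2 .$$
Finally, $\delta\ge c_D\,\rho^{-2/3-5/D}$ and $5/D<\eta$. Equation (1) gives $\Gamma\ge\rho^{-2/3-\eta}$ for all sufficiently large $\rho$. ∎
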